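\documentclass{article}

\usepackage{amssymb,amsthm,amsmath}
\usepackage[a4paper,text={6.0in,9.0in},centering]{geometry}
\allowdisplaybreaks[1]
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\jx}{\langle x\rangle}
\newcommand{\jz}{\langle z\rangle}
\newcommand{\jy}{\langle y\rangle}
\newcommand{\inc}{\Psi^{\mathrm{in}}}
\newcommand{\dd}{\mathfrak{d}}

\title{On the Coulomb break-up problem: complex stretched domains, decay analysis, and exponentially convergent amplitudes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that the amplitude for complete break-up of a Coulomb system can be recovered from the damped problem in which all coordinates are rotated into the complex plane. This problem is coercive. If it is solved on a domain of radius $2r$, an explicit flux integral gives the amplitude, phase included, with error $O(e^{-cr})$. The result holds for any fixed number of point charges, at every energy above the threshold for complete break-up, and in all directions in which no two particles leave together. It covers Gaussian sources and, for small rotation angles, photoionization and impact ionization of isolated bound states. Accuracy $\varepsilon$ is reached with a number of unknowns that is polynomial in $\log(1/\varepsilon)$. For Gaussian sources the same is true of the number of exact arithmetic operations.
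\end{abstract}

\section{Introduction}
An atom or molecule that is hit by a sufficiently energetic photon or electron can fall apart into its charged constituents. For $N$ particles the process is described by a Helmholtz equation in $3(N-1)$ dimensions, with a wave number that varies through the Coulomb potential. The quantity of interest is the amplitude $f(\omega)$ of the outgoing wave in a direction $\omega$, since $|f(\omega)|^2$ gives the fully differential cross section. Its definition rests on an asymptotic form with a direction dependent logarithmic phase, due to Peterkop and to Rudge and Seaton \cite{RS65}.

Rescigno, Baertschy, Isaacs and McCurdy \cite{RBIM99} made the three-body problem computable with \emph{exterior complex scaling} (ECS). The equation is solved on a large real box with an absorbing layer. The cross section is then found from an extrapolated flux or from a surface integral \cite{MHR01,MBR04}; see also \cite{KMSB03}. These formulas rely on leading order asymptotics, whose corrections decay only algebraically, so the box must be large and the linear system is highly indefinite. Reps, Vanroose and bin Zubair \cite{RVZ10} sought an iterative solver that would remain feasible for more particles. They introduced the \emph{complex stretched grid} (CSG) preconditioner, in which the interior of the domain is rotated too. In their experiments multigrid solves the CSG problem in about ten to twenty cycles, whereas the outer Krylov method takes several hundred steps on the largest domains.

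It is natural to ask whether the CSG problem alone determines the amplitude. For exponentially decaying potentials this idea goes back to Nuttall and Cohen \cite{NC69}. Lazauskas and Carbonell \cite{LC11} applied it to three bodies, and noted that the extraction of the break-up amplitude remains a difficulty when all three are charged. Cools, Reps and Vanroose \cite{CRV14,CV16} evaluated far field integrals on the CSG domain, under the assumption that the interaction between the escaping particles is negligible outside the box. Coulomb potentials raise three obstacles. The potential outside the box is not negligible. The test wave grows exponentially on the rotated domain, so the decay rate of the solution must be known precisely, although infinitely many channels may be open. Finally, an incident wave grows exponentially as well.

In this paper we overcome these obstacles. We assume that the potential is real, homogeneous of degree $-1$ and subject to a Hardy inequality. The energy $k^2$ is positive, the potential is analytic near $\omega$, and the source is dilation analytic in the sense of Definition~\ref{def:source}. The main result, Theorem~\ref{thm:main}, gives an explicit linear functional $F_r$ such that
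\[
 |f(\omega)-F_r(u_{\beta,D})|\le Ce^{-cr},
\]
where $u_{\beta,D}$ solves the CSG problem with homogeneous Dirichlet conditions on a domain $D$ of radius $2r$. No real region, absorbing layer or extrapolation is involved. The hypotheses hold for the Coulomb benchmark MP3 of \cite{RVZ10} on the whole quadrant. For small angles they also hold for photoionization and impact ionization of any system of point charges, provided the initial bound state has an isolated energy level. For point charges we deduce that $O(\log^{6(N-1)}(1/\varepsilon))$ unknowns give accuracy $\varepsilon$ (Theorem~\ref{thm:cost}). The constants depend on the system, the source, the energy, the angle and the distance from $\omega$ to the collision planes. We know of no earlier method for Coulomb break-up amplitudes with proven exponential convergence.

Several ingredients have a history. Asymptotics in free directions were established for long-range $N$-body operators by Herbst and Skibsted \cite{HS95} and Vasy \cite{V97}. We prove the version we need, which is uniform in a complex sector. Our coercivity identity is a weighted complex form of the virial argument \cite{W67,S74}, with weights as in \cite{CT73,A82}. The approximate plane waves follow Isozaki and Kitada \cite{IK85} and Skibsted \cite{S92}. Analytic versions of them were used by G\'erard and Martinez \cite{GM89} and Bommier \cite{B94} to continue scattering matrices in the energy.

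Section~\ref{sec:csg} defines the stretched problem. Section~\ref{sec:analysis} determines the decay of its solution and shows that it carries the physical amplitude. The break-up problems are described in Section~\ref{sec:problems}. We construct $F_r$ in Section~\ref{sec:extract} and discretize in Section~\ref{sec:cost}.

\section{Fully complex stretched domains}\label{sec:csg}
We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2$, $\Sp$ for the unit sphere of $\R^d$, and $\jx=(1+|x|^2)^{1/2}$. The constants $C,c>0$ may change from line to line.

\begin{defn}[Coulomb-type Helmholtz equation]\label{def:helm}
Let $\Omega\subseteq\R^d$, $d\ge2$, be an open cone. Let $V$ be real and homogeneous of degree $-1$, with $\|V\varphi\|\le C\|\nabla\varphi\|$ for $\varphi\in H^1_0(\Omega)$. Let $\Omega_0\subseteq\Omega\setminus\{0\}$ be an open cone on which $V$ is real analytic. For $k>0$ we consider
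\begin{equation}\label{eq:helm}
 (H-k^2)u=\chi\ \text{ in }\Omega,\qquad H=-\Delta+V,
\end{equation}
with Dirichlet conditions on $\partial\Omega$. The \emph{outgoing solution} is $u=\lim_{\epsilon\downarrow0}(H-k^2-\ii\epsilon)^{-1}\chi$.
\end{defn}

We need this limit only far out in $\Omega_0$, where its existence is part of Lemma~\ref{lem:bounds}. The resolvent is understood on polynomially weighted spaces, because the source for impact ionization is not square integrable.

\begin{defn}[Admissible source]\label{def:source}
Let $0<\theta_0<\pi/2$ and $\Sigma=\{\beta\ne0:0\le\arg\beta\le\theta_0\}$. The source $\chi$ is \emph{admissible} if there is a family $(\chi_\beta)_{\beta\in\Sigma}$, with $\chi_1=\chi$ and $\chi_{t\beta}(x)=\chi_\beta(tx)$ for $t>0$, that has the following properties.
\begin{itemize}
\item[(S1)] For some $m$, the map $\beta\mapsto\jx^{-m}\chi_\beta\in L^2(\Omega)$ is continuous on $\Sigma$ and holomorphic in its interior.
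\item[(S2)] For some $k_1>k$, the norm $\|e^{k_1|x|\sin\theta}\chi_{e^{\ii\theta}}\|$ is locally bounded in $\theta\in(0,\theta_0)$.
\item[(S3)] For every compact $K\subset\Sp\cap\Omega_0$ and every $\alpha$ there are $C,c>0$ such that $|\partial^\alpha\chi_{e^{\ii\theta}}(x)|\le Ce^{-(k\sin\theta+c)|x|}$ for $|x|\ge1$, $x/|x|\in K$ and $0\le\theta\le\theta_0$.
\end{itemize}
\end{defn}

All sources below are admissible. The substitution $x\to\beta x$ turns \eqref{eq:helm} into the \emph{CSG problem}
\begin{equation}\label{eq:csg}
 P_\beta u_\beta\equiv(-\beta^{-2}\Delta+\beta^{-1}V-k^2)u_\beta=\chi_\beta,\qquad u_\beta\in H^1_0(\Omega).
\end{equation}
Both the potential and the source are evaluated on the rotated domain. Unless stated otherwise, we fix $\theta\in(0,\theta_0)$ and put
\[
 \beta=e^{\ii\theta},\qquad\sigma=k\sin\theta .
\]
The form of $\beta P_\beta$ is $\mathfrak a(u,\varphi)=\beta^{-1}(\nabla u,\nabla\varphi)+(Vu,\varphi)-\beta k^2(u,\varphi)$. By homogeneity the potential appears in it with a real coefficient. The analysis rests on this fact.

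\section{Analysis of the stretched operator}\label{sec:analysis}
Lemma~\ref{lem:decay} shows that $u_\beta$ decays at the exponential rate of a free outgoing wave. Lemma~\ref{lem:bounds} carries this information back to the real domain, by using the rotation angle as a time variable. Theorem~\ref{thm:asym} concludes that $u$ and $u_\beta$ have the same amplitude.

\begin{lem}\label{lem:decay}
\emph{(i)} For $u\in H^1_0(\Omega)$,
\begin{equation}\label{eq:coer}
 -\Im\,\mathfrak a(u,u)=\sin\theta\,\big(\|\nabla u\|^2+k^2\|u\|^2\big).
\end{equation}
Hence \eqref{eq:csg} has a unique solution. In every closed subspace $X\subseteq H^1_0(\Omega)$ it has a unique Galerkin approximation $u_X$, and $\|u_\beta-u_X\|_{H^1}\le C\inf_{w\in X}\|u_\beta-w\|_{H^1}$ with $C$ independent of $X$.

\emph{(ii)} Let $0<\nu\le1$ and $S(x)=k(|x|-\nu\log(1+|x|))$. If $u\in H^1_0(\Omega)$ solves $\beta P_\beta u=g+\nabla\cdot G$, then $w=e^{-\ii\beta S}u$ satisfies
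\[
 \|\nabla w\|+\|\jx^{-1/2}w\|\le\frac{C}{\sin\theta}\Big(\big\|\jx^{1/2}e^{S\sin\theta}(|g|+|G\cdot\nabla S|)\big\|+\big\|e^{S\sin\theta}G\big\|\Big),
\]
where $C$ depends only on $k$ and $\nu$. In particular,
\begin{equation}\label{eq:decay}
 \jx^{-1}e^{\sigma|x|}\big(|u_\beta|+|\nabla u_\beta|\big)\in L^2(\Omega).
\end{equation}
\end{lem}
\begin{proof}
Identity \eqref{eq:coer} holds because $V$ is real. The form is bounded on $H^1_0$, so the lemmas of Lax--Milgram and C\'ea give (i).

For (ii), replace $S$ at first by $\min(S,n)$. Then $\varphi=e^{\ii\bar\beta S}w$ lies in $H^1_0$, and
\[
 \mathfrak a(u,\varphi)=\beta^{-1}\|\nabla w\|^2+2\int\nabla S\cdot\Im(\bar w\nabla w)+(Vw,w)-\beta\int(k^2-|\nabla S|^2)|w|^2 .
\]
The two middle terms are real, and $k^2-|\nabla S|^2\ge\nu k^2/(1+|x|)$. Therefore
\[
 -\Im\,\mathfrak a(u,\varphi)\ge\sin\theta\,\big(\|\nabla w\|^2+\nu k^2\|(1+|x|)^{-1/2}w\|^2\big).
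\]
On the other hand, $\mathfrak a(u,\varphi)=\int e^{-\ii\beta S}\big((g+\ii\beta G\cdot\nabla S)\bar w-G\cdot\nabla\bar w\big)$. Apply the Cauchy--Schwarz inequality and let $n\to\infty$. For \eqref{eq:decay}, take $g=\beta\chi_\beta$, $G=0$ and $\nu\sigma\le1/2$, and use (S2).
\end{proof}

By scaling, \eqref{eq:csg} is uniquely solvable for all $\beta$ in the interior of $\Sigma$. The solution is holomorphic in $\beta$, and $u_{t\beta}(x)=u_\beta(tx)$ for $t>0$. We can therefore write
\begin{equation}\label{eq:v}
 u_\beta(x)=U(\beta|x|,x/|x|),\qquad U(\rho,\omega)=\rho^{-(d-1)/2}e^{\ii k\rho}\,v(\rho,\omega).
\end{equation}
By (S3) and interior elliptic regularity, $v$ is holomorphic in $\rho$ and smooth in $\omega\in\Sp\cap\Omega_0$ for $|\rho|>1$ and $0<\arg\rho<\theta_0$. With a prime for $\partial_\rho$ and $c_d=(d-1)(d-3)/4$, equation \eqref{eq:csg} reads
\begin{equation}\label{eq:polar}
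 v''+2\ii kv'-\frac{V(\omega)}{\rho}\,v+\frac{\Delta_\Sp-c_d}{\rho^2}\,v=-g .
\end{equation}
Here $g$ is obtained from $\chi_\beta$ as $v$ is from $u_\beta$. By (S3), $g$ and its $\omega$-derivatives decay exponentially in $|\rho|$, uniformly up to $\arg\rho=0$. We denote by $Z^\alpha$ a product of $|\alpha|$ rotation fields $x_j\partial_l-x_l\partial_j$.

\begin{lem}\label{lem:bounds}
For every compact $K\subset\Sp\cap\Omega_0$, every $\alpha$ and every $\kappa>0$,
\begin{equation}\label{eq:bounds}
 |Z^\alpha v|+|Z^\alpha v'|\le C|\rho|^\kappa\qquad(\omega\in K,\ |\rho|\ge3,\ 0<\arg\rho\le\theta).
\end{equation}
The function $v$ extends continuously to real $\rho>3$. For these $\rho$ and $\omega\in K$, the outgoing solution exists at $\rho\omega$ and equals $U(\rho,\omega)$.
\end{lem}
\begin{proof}
\emph{Step 1: angles bounded away from zero.} Put $w_\alpha=e^{-\ii\beta S}Z^\alpha u_\beta$. We claim that for every $K$ the functions $\nabla w_\alpha$ and $|x|^{-1/2}w_\alpha$ are square integrable on $\{|x|\ge2,\ x/|x|\in K\}$. For $\alpha=0$ this is Lemma~\ref{lem:decay}. Assume it for all orders below $|\alpha|$. Take a smooth cutoff $\zeta$ that equals one on this set, is supported in $\Omega_0\cap\{|x|>1\}$, and is homogeneous of degree zero for $|x|\ge2$. Rotations commute with $S$, so the hypothesis for a larger $K$ gives $|x|^{-1}w_\alpha\in L^2(\operatorname{supp}\zeta)$. They also commute with $\Delta$, so
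\[
 \beta P_\beta(\zeta Z^\alpha u_\beta)=\zeta\big(\beta Z^\alpha\chi_\beta-[Z^\alpha,V]u_\beta\big)+\beta^{-1}(\Delta\zeta)Z^\alpha u_\beta-2\beta^{-1}\nabla\cdot\big(Z^\alpha u_\beta\nabla\zeta\big).
\]
Since $\zeta Z^\alpha u_\beta\in L^2$, this equation shows that it belongs to $H^1_0$. The operator $[Z^\alpha,V]$ is a sum of lower order products with coefficients $O(|x|^{-1})$. Moreover $\nabla\zeta=O(|x|^{-1})$, $\Delta\zeta=O(|x|^{-2})$, and $\nabla\zeta\cdot\nabla S=0$ for $|x|\ge2$. Thus Lemma~\ref{lem:decay}(ii) applies and proves the claim.

In terms of $v$, the integrals
\[
 \int_2^\infty R^{-1-2\nu k}\,\|Z^\alpha v(Re^{\ii\phi},\cdot)\|_{L^2(K)}^2\,dR
\]
are locally bounded in $\phi\in(0,\theta_0)$. The mean value inequality on discs of radius $c|\rho|$ gives $\|Z^\alpha v(\rho,\cdot)\|_{L^2(K)}\le C|\rho|^{\nu k}$. As $\nu$ is arbitrary, Sobolev embedding and Cauchy's estimate yield \eqref{eq:bounds} for $\phi\le\arg\rho\le\theta$, for any fixed $\phi>0$. In that range the bound holds even with $\rho v'$ in place of $v'$.

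\emph{Step 2: small angles.} Fix $\omega_0\in K$. Choose $\phi\in(0,\theta)$ so that the geodesic ball of radius $3\phi$ about $\omega_0$ lies in $\Omega_0$. For fixed $R\ge3$ put $\rho=Re^{\ii(\phi-t)}$, $0\le t<\phi$. Then $\rho\partial_\rho=\ii\partial_t$, and \eqref{eq:polar} becomes a damped wave equation on the sphere,
\begin{equation}\label{eq:wave}
 v_{tt}+(2k\rho+\ii)v_t-\Delta_\Sp v+(\rho V+c_d)v=\rho^2g .
\end{equation}
Let $D_t$ be the ball of radius $2\phi-t$ about $\omega_0$, and define
\[
 \mathcal E(t)=\sum_{|\alpha|\le n}\int_{D_t}|Z^\alpha v_t|^2+|\nabla_\Sp Z^\alpha v|^2+R|Z^\alpha v|^2,\qquad
 |w|_n^2=\sum_{|\alpha|\le n}\int_{D_t}|Z^\alpha w|^2 .
\]
The balls shrink with unit speed, so the boundary terms in $d\mathcal E/dt$ have a nonpositive sum. Since $\Re\rho\ge R\cos\phi$,
\begin{equation}\label{eq:energy}
 \frac{d\mathcal E}{dt}\le-4kR\cos\phi\,|v_t|_n^2+CR\,|v_t|_n\big(|v|_n+R|g|_n\big)\le C\mathcal E+CR^3|g|_n^2,
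\end{equation}
with $C$ independent of $R$. Step 1 gives $\mathcal E(0)\le CR^{1+2\kappa}$, and by Gronwall's lemma such a bound holds for all $t<\phi$. Sobolev embedding gives \eqref{eq:bounds} near $\omega_0$, and compactness gives it on $K$.

\emph{Step 3: the boundary value.} For $\epsilon>0$ the operator $P_\beta-\ii\epsilon:H^1_0\to H^{-1}$ is invertible for every $\beta\in\Sigma$. For $\arg\beta>0$ this follows as in \eqref{eq:coer}, and for real $\beta$ from self-adjointness. Conjugation by $\langle\delta x\rangle^m$ changes the operator by $O(\delta)$, so it is invertible on polynomially weighted spaces too. By (S1), $u^\epsilon_\beta=(P_\beta-\ii\epsilon)^{-1}\chi_\beta$ is continuous in $\beta\in\Sigma$ and holomorphic in the interior. Define $v^\epsilon$ from $u^\epsilon_\beta$ as in \eqref{eq:v}. By interior regularity it is continuous up to $t=\phi$, where it represents $(H-k^2-\ii\epsilon)^{-1}\chi$.

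The function $v^\epsilon$ solves \eqref{eq:wave} with the extra term $\ii\epsilon\rho^2v^\epsilon$ on the right, so it satisfies \eqref{eq:energy} when $\epsilon R\le1$. Its Cauchy data at $t=0$ converge smoothly to those of $v$, because $P_\beta$ is invertible in the interior of $\Sigma$. Now apply \eqref{eq:energy} to $v^\epsilon-v$, with $\ii\epsilon v^\epsilon$ in place of $g$. It follows that $v^\epsilon\to v$ near $\omega_0$, uniformly in $0\le t<\phi$ and locally uniformly in $R$. Hence $v$ extends continuously to $t=\phi$, and the boundary values converge.
\end{proof}

\begin{thm}\label{thm:asym}
Let $\eta(\omega)=V(\omega)/(2k)$. There is a continuous function $f$ on $\Sp\cap\Omega_0$ such that, for every $\kappa\in(0,1)$,
\begin{equation}\label{eq:asym}
 U(\rho,\omega)=\frac{e^{\ii k\rho-\ii\eta(\omega)\log\rho}}{\rho^{(d-1)/2}}\Big(f(\omega)+O(|\rho|^{\kappa-1})\Big),\qquad|\rho|\to\infty,
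\end{equation}
uniformly in $0\le\arg\rho\le\theta$ and locally uniformly in $\omega$. Moreover $v'=O(|\rho|^{\kappa-1})$ for $0<\arg\rho\le\theta$.
\end{thm}
\begin{proof}
By \eqref{eq:polar} and \eqref{eq:bounds}, $(e^{2\ii k\rho}v')'=e^{2\ii k\rho}h$ with $h=Vv/\rho+O(|\rho|^{\kappa-2})$. The ray $\rho+\beta s$, $s\ge0$, stays in the sector, and $e^{2\ii k\rho}$ decays along it. Thus
\[
 v'(\rho)=-\beta\int_0^\infty e^{2\ii k\beta s}\,h(\rho+\beta s)\,ds .
\]
This gives $v'=O(|\rho|^{\kappa-1})$ and hence $(v/\rho)'=O(|\rho|^{\kappa-2})$. Inserting the latter in the integral, we find $v'=-\ii\eta v/\rho+O(|\rho|^{\kappa-2})$, that is, $(\rho^{\ii\eta}v)'=O(|\rho|^{\kappa-2})$. Integration along rays and circular arcs gives a limit $f(\omega)$ that is the same on all rays, with the stated error. The estimate extends to $\arg\rho=0$ by continuity.
\end{proof}

For real $\rho$, formula \eqref{eq:asym} is the Peterkop--Rudge--Seaton form of the outgoing solution. So $f$ is the \emph{break-up amplitude}, and it does not depend on $\theta$.

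\section{The break-up problems}\label{sec:problems}
For $N\ge3$ point charges we remove the center of mass and use mass scaled coordinates. Then
\begin{equation}\label{eq:nbody}
 \Omega=\R^d,\qquad d=3(N-1),\qquad V(x)=\sum_a\frac{c_a}{|\pi_ax|}.
\end{equation}
Here $a$ runs over the pairs, $c_a\in\R$, and the surjective linear map $\pi_a:\R^d\to\R^3$ gives the separation of the pair. One particle may be infinitely heavy. Hardy's inequality gives the bound in Definition~\ref{def:helm}, and $V$ is analytic off the collision planes $\ker\pi_a$. We now verify admissibility for three kinds of sources.

\subsection{Gaussian sources (BP1)}
A polynomial times $e^{-|x|^2}$ is admissible for every $\theta_0<\pi/4$. Besides \eqref{eq:nbody}, we may take $\Omega=\Omega_0=(0,\infty)^2$ and $V=-1/x_1-1/x_2$, which is the untruncated problem MP3 of \cite{RVZ10}. We may also add the Temkin--Poet repulsion $1/\max(x_1,x_2)$ if we remove the diagonal from $\Omega_0$. In both cases the one-dimensional Hardy inequality applies.

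\subsection{Photoionization (BP2)}\label{sec:photo}
Let $\psi$ be an eigenfunction of an operator of the form \eqref{eq:nbody}, with an isolated eigenvalue $\tau$ of finite multiplicity. Put $H_\beta=-\beta^{-2}\Delta+\beta^{-1}V$. We use the following standard facts \cite{BC71,CT73}, valid for $\beta$ in a complex neighborhood of $1$. The number $\tau$ is a semisimple isolated eigenvalue of $H_\beta$. The eigenfunction $\psi_\beta=\psi(\beta\,\cdot)$, the Riesz projection $\Pi_\beta$ and the reduced resolvent $R_\beta=(H_\beta-\tau)^{-1}(1-\Pi_\beta)$ are holomorphic in $\beta$. There is $\varrho_0>0$ such that
\begin{equation}\label{eq:ct}
 \|e^{\varrho\jx}\psi_\beta\|_{H^2}+\|e^{\varrho\jx}\Pi_\beta e^{-\varrho\jx}\|_{L^2\to H^2}+\|e^{\varrho\jx}R_\beta e^{-\varrho\jx}\|_{L^2\to H^2}\le C\qquad(0\le\varrho\le2\varrho_0).
\end{equation}
The operator bounds hold because $\Pi_\beta$ and $R_\beta$ are contour integrals of the resolvent, and $e^{\varrho\jx}H_\beta e^{-\varrho\jx}-H$ is small from $H^2$ to $L^2$.

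The source in BP2 is a polynomial times $\psi$. A linear polynomial gives the dipole transition. By \eqref{eq:ct} and interior elliptic estimates, this source is admissible if $\theta_0$ is small and $2k\sin\theta_0<\varrho_0$. Here $\Omega_0$ is the complement of the collision planes.

\subsection{Impact ionization (BP3)}
Split the particles in \eqref{eq:nbody} into two clusters. Write $x=(z,y)$, where $y\in\R^3$ separates the clusters and $z$ collects the internal coordinates. Then $H=H'-\Delta_y+I(z,y)$, with $H'$ the internal Coulomb Hamiltonian. For $|z|$ small compared with $|y|$, the interaction has the multipole expansion $I=\sum_{l\ge0}I_l$. The term $I_l$ is a homogeneous polynomial of degree $l$ in $z$, it is homogeneous of degree $-l-1$ in $y$, and $I_0=c_I/|y|$.

Let $\psi(z)$ be an eigenfunction of $H'$ with an isolated eigenvalue $\tau<0$ of finite multiplicity. The facts of Section~\ref{sec:photo} hold for $H'$, and $\Pi_\beta$, $R_\beta$ now refer to this operator. The incident momentum $p\in\R^3$ satisfies $|p|^2+\tau=k^2$. We put
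\[
 \lambda(y)=|y|-p\cdot y/|p|,\qquad\eta_0=c_I/(2|p|).
\]
The rotated incident wave grows in the backward half space. We will solve the equation there up to an exponentially small error, and cut the wave off only in a narrow forward cone. In that cone it decays faster than the break-up wave, because $|p|>k$.

\begin{lem}\label{lem:inc}
For all sufficiently small $c_0,\delta>0$ there is $\inc\in H^2_{\mathrm{loc}}(\R^d)$, supported in $|z|\le\delta|y|$, with the following properties. Where $\lambda(y)>2c_0|y|$ and $|z|<\delta|y|/2$,
\begin{equation}\label{eq:inc}
 \inc=e^{\ii p\cdot y}\lambda(y)^{\ii\eta_0}\big(\psi(z)+O_{L^2(dz)}(|y|^{-1})\big).
\end{equation}
The source $\chi=-(H-k^2)\inc$ is admissible for some $\theta_0>0$, with $\Omega_0=\{|z|>\delta|y|\}\setminus\bigcup_a\ker\pi_a$. Moreover $\chi_\beta=-P_\beta\inc_\beta$, where $\|\inc_\beta\|_{H^1(|x|<R)}\le Ce^{CR}$.
\end{lem}
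\begin{proof}
\emph{Step 1: a formal solution.} Let $\beta$ be close to $1$, and let $y$ lie in the cone $\mathcal K=\{\lambda(y)>c_0|y|\}$. Since $p\cdot\nabla\lambda=-|p|\lambda/|y|$, conjugating $P_\beta$ by $e^{\ii\beta p\cdot y}(\beta\lambda)^{\ii\eta_0}$ removes $I_0$ and leaves
\[
 \mathcal P=H'_\beta-\tau-2\ii\beta^{-1}p\cdot\nabla_y-\beta^{-2}\mathcal D+\beta^{-1}\sum_{l\ge1}I_l,\qquad\mathcal D=\lambda^{-\ii\eta_0}\Delta_y\lambda^{\ii\eta_0}.
\]
Set $A_0=\psi_\beta$ and $A_j=0$ for $j<0$. For $j\ge1$ define recursively
\begin{align*}
 G_j&=\beta^{-2}\mathcal DA_{j-2}-\beta^{-1}\sum_{l\ge1}I_lA_{j-1-l},\\
 A_j&=R_\beta\big(2\ii\beta^{-1}p\cdot\nabla_yA_{j-1}+G_j\big)+\frac{\ii\beta}{2}\int_0^\infty\Pi_\beta G_{j+1}(\cdot,y-tp)\,dt .
\end{align*}
Note that $G_1=0$, that $G_{j+1}$ involves only $A_0,\dots,A_{j-1}$, and that $A_j$ and $G_j$ are homogeneous of degree $-j$ in $y$. The ray $y-tp$ stays in $\mathcal K$, and $\lambda$ increases along it at rate at least $c_0|p|$. Hence
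\begin{equation}\label{eq:ray}
 \int_0^\infty\lambda(y-tp)^{-j-1}\,dt\le\frac Cj\,\lambda(y)^{-j}.
\end{equation}
The recursion gives $2\ii\beta^{-1}p\cdot\nabla_y\Pi_\beta A_{j-1}=-\Pi_\beta G_j$, and therefore
\begin{equation}\label{eq:rec}
 (H'_\beta-\tau)A_j=2\ii\beta^{-1}p\cdot\nabla_yA_{j-1}+G_j .
\end{equation}

\emph{Step 2: growth of the terms.} Decrease $\varrho_0$ so that $|y|$ and $\lambda$ extend holomorphically, with comparable size, to the points $y+w$ with $y\in\mathcal K$, $w\in\C^3$ and $|w|<2\varrho_0\lambda(y)$. At these points Cauchy's estimate gives $|I_l|\le C(C_1|z|)^l|y|^{-l-1}$. Define
\[
 \|A\|_{j,\varrho}=\sup\big\{\lambda(y)^j\|e^{\varrho\jz}A(\cdot,y+w)\|_{H^2}:\ y\in\mathcal K,\ |w|<\varrho\lambda(y)\big\}.
\]
Fix an integer $M\ge1$, and put $\varrho(j)=(2-j/M)\varrho_0$ and $m_j=C_0(LM^2)^j/j!$. We claim that $\|A_j\|_{j,\varrho(j)}\le m_j$ for $0\le j\le M$, with $C_0$ and $L$ independent of $M$. For $j=0$ this is \eqref{eq:ct}. When $\varrho$ is lowered by $\varrho_0/M$, one or two $y$-derivatives cost a factor $CM$ or $CM^2$. When it is lowered by $l\varrho_0/M$, multiplication by $|z|^l$ costs $(M/\varrho_0)^l$. By \eqref{eq:ct}, \eqref{eq:ray} and induction,
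\[
 \|A_j\|_{j,\varrho(j)}\le C\Big(Mm_{j-1}+M^2m_{j-2}+\frac{M^2}{j}\,m_{j-1}+\sum_{l\ge1}(CM)^l(m_{j-l}+m_{j-l-1})\Big),
\]
where terms with a negative index are omitted. Now $M^2m_{j-1}/j=m_j/L$ and $m_{j-l}\le(LM)^{-l}m_j$. So the right side is at most $m_j$ if $L$ is large, which proves the claim. The choice $M=j$ gives $\|A_j\|_{j,\varrho_0}\le C^{j+1}j!$. Consequently, for real $y\in\mathcal K$, $n\ge0$ and $|\alpha|,|\alpha'|\le2$,
\begin{equation}\label{eq:gevrey}
 \big\||z|^ne^{\varrho_0|z|/2}\partial_z^{\alpha'}\partial_y^\alpha A_j\big\|_{L^2(dz)}\le C^{j+n+1}(j+n)!\,|y|^{-j-|\alpha|}.
\end{equation}

\emph{Step 3: summation.} We use a truncated Borel sum, which is holomorphic in $\beta$. For a small $\mu>0$ put
\[
 t=\mu\beta|y|,\qquad E_n(t)=e^{-t}\frac{t^n}{n!},\qquad\gamma_j=\sum_{n\ge j+2}E_n,\qquad A=\sum_{j\ge0}\gamma_j(t)A_j .
\]
Then $\gamma_j'=E_{j+1}$, $\gamma_j''=E_j-E_{j+1}$, and $|\gamma_j(t)|\le|t|^{j+2}/(j+2)!$ for $\Re t\ge0$. By \eqref{eq:gevrey} the series converges with two derivatives, and $\partial_z^{\alpha'}\partial_y^\alpha A=O(\jy^2|y|^{2-|\alpha|})$ in the weighted norm of \eqref{eq:gevrey} with $n=0$. For real $t>0$ and $j\ge1$ we also have $0\le\gamma_j(t)\le t^{j-1}/(j-1)!$. Thus $A=\psi+O(|y|^{-1})$ at $\beta=1$.

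Let $|z|<\delta|y|$ with $C_1\delta\le1/2$. By \eqref{eq:rec}, $\mathcal PA$ is the sum over $j$ of
\[
 -2\ii\beta^{-1}(\gamma_j-\gamma_{j+1})\,p\cdot\nabla_yA_j-\beta^{-2}(\gamma_j-\gamma_{j+2})\mathcal DA_j+\beta^{-1}\sum_{l\ge1}(\gamma_j-\gamma_{j+l+1})I_lA_j
\]
and of terms in which $\gamma_j$ is differentiated. We have $\gamma_j-\gamma_{j+l+1}=\sum_{n=0}^lE_{j+n+2}$, and $|I_l|\le C2^{n-l}(C_1|z|)^n|y|^{-n-1}$ for $0\le n\le l$. So \eqref{eq:gevrey} gives
\[
 \|E_{j+n+2}I_lA_j\|_{L^2(|z|<\delta|y|)}\le C|y|\,|e^{-t}|\,2^{n-l}(C\mu)^{j+n}.
\]
In the same way, each of the remaining terms is at most $C\jy|e^{-t}|(C\mu)^j$. For small $\mu$ all sums converge, and
\begin{equation}\label{eq:resinc}
 \|\mathcal PA\|_{L^2(|z|<\delta|y|)}\le C\jy e^{-\mu|y|\Re\beta}.
\end{equation}

\emph{Step 4: the cutoff.} Take a smooth function $\zeta_1$ that vanishes near $[0,c_0]$ and equals one beyond $2c_0$. Take a smooth function $\zeta_2$ that equals one below $\delta/2$ and vanishes beyond $\delta$. Define
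\[
 \inc_\beta=\zeta_1(\lambda/|y|)\,\zeta_2(|z|/|y|)\,e^{\ii\beta p\cdot y}(\beta\lambda)^{\ii\eta_0}A,\qquad\inc=\inc_1,\qquad\chi_\beta=-P_\beta\inc_\beta .
\]
Since $A$ vanishes to second order at $y=0$, the function $\inc_\beta$ lies in $H^2_{\mathrm{loc}}$. Step 3 gives \eqref{eq:inc} and the growth bound. The source consists of the residual \eqref{eq:resinc}, of terms supported in $|z|\ge\delta|y|/2$, and of terms supported in $p\cdot y\ge(1-2c_0)|p||y|$. For $\beta=e^{\ii\theta}$ with $\theta\ge0$, these three contributions give
\[
 \|\chi_\beta(\cdot,y)\|_{L^2(dz)}\le C\jy^4\Big(e^{(|p|\sin\theta-\mu\cos\theta)|y|}+e^{(|p|\sin\theta-\varrho_0\delta/4)|y|}+e^{-(1-2c_0)|p||y|\sin\theta}\Big).
\]
On the support we have $|x|\le(1+\delta)|y|$. Because $|p|>k$, for small $c_0$ and $\delta$ there is $k_1>k$ with $(1+\delta)k_1<(1-2c_0)|p|$. Then (S2) holds for small $\theta_0$. The same bounds and dominated convergence give (S1) for $\beta\in\Sigma$ near $1$. The scaling relation holds for real $\beta$ by construction, hence by analytic continuation, and it extends the family to all of $\Sigma$. Finally, (S3) holds because $\chi_\beta=0$ in $\Omega_0$.
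\end{proof}

As usual in stationary long-range scattering theory \cite{IK85,S92}, the scattering state is defined as $\inc+u$, with $u$ the outgoing solution for this source. In $\Omega_0$ it equals $u$, so $f$ is the ionization amplitude. Every direction off the collision planes has $z\ne0$, and so lies in $\Omega_0$ when $\delta$ is small.

\begin{rem}[Independence of the cutoffs]
The amplitude does not depend on $c_0$, $\delta$, $\mu$ or the cutoffs. Indeed, for small $\theta>0$ two choices of $\inc_\beta$ differ by an $H^1$ function. Where the cutoffs differ, this follows as in Step 4. Elsewhere it follows from \eqref{eq:gevrey} and $\gamma_j(t)-\gamma_j(\tilde t)=\int_{\tilde t}^tE_{j+1}$. By uniqueness in \eqref{eq:csg}, both choices give the same $\inc_\beta+u_\beta$.
\end{rem}

\section{Extraction of the amplitude}\label{sec:extract}
We return to the general setting of Section~\ref{sec:csg}. Reading $f$ off from \eqref{eq:asym} would leave an algebraic error. We use instead the flux between $u_\beta$ and a test wave that solves the equation very accurately in a cone around $\omega$. Throughout this section $\omega$ ranges over a compact set $K\subset\Sp\cap\Omega_0$, and all constants are uniform on $K$.

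\subsection{The test wave}
Use orthonormal coordinates $x=s\omega+y$ with $y\in\omega^\perp\cong\R^{d-1}$, and put $\xi=y/s$ and $\eta=\eta(\omega)$. Near the ray through $\omega$ we have $V=s^{-1}\sum_{l\ge0}W_l(\xi)$, where $W_l$ is a homogeneous polynomial of degree $l$ and $W_0=2k\eta$. Define homogeneous polynomials $b_{j,n}(\xi)$ of degree $n$ by $b_{0,0}=1$, $b_{-1,n}=0$ and, for $j+n>0$,
\begin{equation}\label{eq:b}
 2\ii k(j+n)\,b_{j,n}=\sum_{l=1}^nW_l\,b_{j,n-l}-\Delta_\xi b_{j-1,n+2}-(j+n-1-\ii\eta)(j+n-\ii\eta)\,b_{j-1,n}.
\end{equation}
This recursion is solved in lexicographic order of $(j,n)$. The test wave of order $M\ge2$ is
\[
 \Phi(x)=e^{-\ii k\beta s}(\beta s)^{\ii\eta}\,b(x),\qquad b(x)=\sum_{2j+n\le M}(\beta s)^{-j}\,b_{j,n}(y/s).
\]
It involves only finitely many Taylor coefficients of $V$ at $\omega$.

\begin{lem}\label{lem:test}
There are $L_1,L_2\ge1$ and $C$, independent of $M$, with the following property. If $s>0$ and $q(x)\equiv\max\big(L_1|\xi|_\infty,(L_2M/s)^{1/2}\big)\le1/2$, then $x\in\Omega_0$ and
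\[
 |b-1|\le Cq,\qquad|\nabla b|\le C/s,\qquad|P_\beta\Phi|\le CM^2s^{-1}q^{M+1}e^{\sigma s}.
\]
\end{lem}
\begin{proof}
Let $|\cdot|_1$ denote the sum of the moduli of the coefficients of a polynomial. Analyticity gives $|W_l|_1\le CC_2^{\,l}$. We claim that
\[
 |b_{j,n}|_1\le L_1^n(L_2M)^j\qquad(2j+n\le M).
\]
We have $|\Delta_\xi b_{j-1,n+2}|_1\le(n+2)^2|b_{j-1,n+2}|_1$, and $(n+2)^2\le2M(j+n)$ when $j\ge1$. By \eqref{eq:b} and induction,
\[
 |b_{j,n}|_1\le CL_1^n(L_2M)^j\Big(\sum_{l\ge1}(C_2/L_1)^l+\frac{L_1^2+1}{L_2}\Big).
\]
The claim follows if we choose first $L_1$ and then $L_2$ large. We also take $L_1\ge C_2$ so large that the cone $L_1|\xi|_\infty\le1$ lies in $\Omega_0$ and the series represents $V$ there. The term $(j,n)$ of $b$ is now at most $q^{2j+n}$, and its gradient is at most $C(j+n)q^{2j+n-1}/s$. Summation gives the first two bounds.

Since $s^{-j}b_{j,n}(y/s)=s^{-j-n}b_{j,n}(y)$, direct differentiation shows that $P_\beta\Phi$ equals $e^{-\ii k\beta s}(\beta s)^{\ii\eta-1}$ times
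\[
 \sum_{2j+n\le M}(\beta s)^{-j}\Big(-2\ii k(j+n)+\sum_{l\ge1}W_l-\frac{\Delta_\xi+(j+n-\ii\eta)(j+n+1-\ii\eta)}{\beta s}\Big)b_{j,n}.
\]
Give $s^{-j}\xi^\alpha$ the weight $2j+|\alpha|$. None of the operations in parentheses lowers the weight, so by \eqref{eq:b} all terms of weight at most $M$ cancel. Two kinds of terms remain. Those containing $W_l$ with $l+2j+n>M$ are each at most $Cq^{l+2j+n}$. The $O(M)$ scalar terms with $2j+n\ge M-1$ are each at most $CM^2s^{-1}q^{M-1}\le CMq^{M+1}$. Both kinds sum to at most $CM^2q^{M+1}$.
\end{proof}

\subsection{The flux functional}
For large $r$ put $M=\lfloor r/(4L_2)\rfloor$ and
\[
 \Gamma=\{2L_1|y|_\infty<s\},\qquad Q_r=\Gamma\cap\{r<s<r+1\}.
\]
Then $q\le1/2$ on $\Gamma\cap\{s\ge r\}$. We define
\begin{equation}\label{eq:F}
 F_r(w)=\frac1{\mathcal N}\int_{Q_r}\big(\Phi\,\partial_sw-w\,\partial_s\Phi\big)\,dx,\qquad
 \mathcal N=2\ii k\Big(\frac{2\pi}k\Big)^{(d-1)/2}e^{\ii\pi(d-1)/4}\beta^{2-d}.
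\end{equation}

\begin{thm}\label{thm:main}
Let $V$ and $k$ be as in Definition~\ref{def:helm}, let $\chi$ be admissible, and let $0<\theta<\theta_0$. For every compact $K\subset\Sp\cap\Omega_0$ there are $C,c>0$ such that, for $\omega\in K$, all large $r$ and all $w\in H^1(Q_r)$,
\begin{equation}\label{eq:main}
 |f(\omega)-F_r(w)|\le Ce^{-cr}+Cr^{(d-1)/2}e^{\sigma r}\,\|w-u_\beta\|_{H^1(Q_r)}.
\end{equation}
If $D$ is open and $\Omega\cap\{|x|<2r\}\subseteq D\subseteq\Omega$, then $P_\beta u_{\beta,D}=\chi_\beta$ has a unique solution in $H^1_0(D)$, and
\begin{equation}\label{eq:box}
 |f(\omega)-F_r(u_{\beta,D})|\le Ce^{-cr}.
\end{equation}
\end{thm}
\begin{proof}
The field $J=\Phi\nabla u_\beta-u_\beta\nabla\Phi$ satisfies $\nabla\cdot J=\beta^2(u_\beta P_\beta\Phi-\Phi\chi_\beta)$ in $\Gamma$. Let $\zeta$ be a cutoff, smooth and homogeneous of degree zero, that is supported in $\Gamma\cup\{0\}$ and equals one on $\Gamma'=\{4L_1|y|_\infty<s\}$. Let $\zeta_r(s)$ increase linearly from $0$ at $s=r$ to $1$ at $s=r+1$, and be constant elsewhere. For large $R$ the divergence theorem gives
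\begin{equation}\label{eq:green}
 \int_{|x|=R}\zeta\,J\cdot\frac xR=\int_{Q_r}\zeta\,J\cdot\omega+\int_{|x|<R}\zeta_r\Big(\nabla\zeta\cdot J+\beta^2\zeta\,(u_\beta P_\beta\Phi-\Phi\chi_\beta)\Big).
\end{equation}
We keep $r$ fixed and let $R\to\infty$.

\emph{The flux at infinity.} At $x=R\omega'$ we have $R-s=R|\omega'-\omega|^2/2$. By Theorem~\ref{thm:asym} and Lemma~\ref{lem:test}, uniformly on the support of $\zeta$,
\[
 J\cdot\omega'=\frac{e^{\ii k\beta R|\omega'-\omega|^2/2}}{(\beta R)^{(d-1)/2}}\Big(\ii k\beta(1+\omega\cdot\omega')(\omega\cdot\omega')^{\ii\eta}(\beta R)^{\ii(\eta(\omega)-\eta(\omega'))}\,b(x)f(\omega')+o(1)\Big).
\]
Write the component of $\omega'$ orthogonal to $\omega$ as $R^{-1/2}t$, with $t\in\R^{d-1}$. The exponential is bounded by $e^{-\sigma|t|^2/2}$. The expression in parentheses is bounded, and it tends to $2\ii k\beta f(\omega)$ for each $t$, because $R^{-1/2}\log R\to0$ and $q\to0$. By dominated convergence, the left side of \eqref{eq:green} tends to
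\[
 2\ii k\beta^{1-(d-1)/2}f(\omega)\int_{\R^{d-1}}e^{\ii k\beta|t|^2/2}\,dt=\mathcal Nf(\omega).
\]

\emph{The sides of the cone and the source.} On $\Gamma$ we have $|x|-s\ge c|x||\xi|^2$. On $(\Gamma\setminus\Gamma')\cap\{s\ge r\}$ it follows that
\[
 |J|\le Ce^{-c|x|}\,e^{\sigma|x|}\big(|u_\beta|+|\nabla u_\beta|\big).
\]
By \eqref{eq:decay}, the term with $\nabla\zeta$ in \eqref{eq:green} is $O(e^{-cr})$. So is the error made by replacing $\zeta$ with one on $Q_r$. The term with $\chi_\beta$ is $O(e^{-cr})$ by (S3).

\emph{The residual.} On $\Gamma\cap\{s\ge r\}$ we have
\[
 q^{M+1}e^{-\sigma(|x|-s)}\le2^{d-M}q^{d+1}e^{-cs|\xi|^2}\le C2^{-M}(M/s)^{(d+1)/2}.
\]
The function $s^{-(d+1)/2}$ is square integrable on $\Gamma\cap\{s\ge1\}$. Lemma~\ref{lem:test} and \eqref{eq:decay} therefore give
\[
 \int_{\Gamma\cap\{s\ge r\}}|u_\beta P_\beta\Phi|\le CM^{2+(d+1)/2}\,2^{-M}\,\big\|\jx^{-1}e^{\sigma|x|}u_\beta\big\|\le Ce^{-cr}.
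\]

Together these estimates show that $|f(\omega)-F_r(u_\beta)|\le Ce^{-cr}$. On $Q_r$, which has volume $O(r^{d-1})$, we have $|\Phi|+|\nabla\Phi|\le Ce^{\sigma r}$. This proves \eqref{eq:main}.

Finally, $u_{\beta,D}$ is the Galerkin approximation in $X=H^1_0(D)$. Cut $u_\beta$ off in the shell $2r-1<|x|<2r$. Lemma~\ref{lem:decay}(i) and \eqref{eq:decay} give $\|u_\beta-u_{\beta,D}\|_{H^1}\le Cre^{-2\sigma r}$, and \eqref{eq:box} follows from \eqref{eq:main}.
\end{proof}

\begin{rem}[Iterative solution]
Precondition a Galerkin system for $\mathfrak a$ by the Galerkin matrix of $-\Delta+k^2$. By \eqref{eq:coer}, in the corresponding inner product the preconditioned matrix is uniformly bounded and its field of values lies in $\Im z\le-\sin\theta$. GMRES in that inner product therefore converges at a rate independent of the domain and of the trial space \cite{EES83}.
\end{rem}

\section{Discretization and cost}\label{sec:cost}
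We now consider the full problem \eqref{eq:nbody}. By \eqref{eq:main} it suffices to approximate $u_\beta$ in $H^1$ with an error of about $e^{-2\sigma r}$. We use polynomials on geometrically graded boxes, as in $hp$ methods for singular potentials \cite{MM19}, and join them by a partition of unity \cite{MB96}. The regularity argument combines derivatives along collision planes \cite{FHHS04} with Hunziker's local distortions \cite{H86}.

\subsection{The cells}
Let $\dd(x)=\min(1,\min_a|\pi_ax|)$, and let $\delta_0>0$ be a small constant. A \emph{cell} is specified by three data. The first is a basis $\lambda_1,\dots,\lambda_d$ of linear forms, chosen among the components of the maps $\pi_a$, with dual basis $e_1,\dots,e_d$. The second is a list of lengths $\ell_j\in\{1,\frac12,\frac14,\dots\}$. The third is a center $x_B$ with $\lambda_j(x_B)\in\delta_0\ell_j\mathbb Z$. We require for all $j$ and $a$ that
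\begin{equation}\label{eq:cell}
 |\pi_ax_B|\ge\ell_j/2\ \text{ if }\pi_ae_j\ne0,\qquad\dd(x_B)\le4\ell_j,\qquad|\lambda_j(x_B)|\le3\ell_j\ \text{ if }\ell_j<1.
\end{equation}
The cell is the box $B=\{x:|\lambda_j(x-x_B)|\le\delta_0\ell_j\text{ for all }j\}$. Its \emph{core} is the concentric box of half the size. By the first condition, each $|\pi_ax|$ stays within a factor two of $|\pi_ax_B|$ on $B$ when $\delta_0$ is small.

\begin{lem}\label{lem:cover}
Let $h=e^{-8\sigma r}$. There are $O(r^d)$ cells with $|x_B|\le2r+1$ and all $\ell_j\ge h/2$. Their cores cover $\{|x|\le2r,\ \dd(x)\ge h\}$.
\end{lem}
\begin{proof}
There are finitely many bases. For each $j$ there are $O(r)$ lengths $\ell_j<1$, each with $O(1)$ values of $\lambda_j(x_B)$, and there are $O(r)$ values for $\ell_j=1$. This gives the count.

Given $x$, go through the pairs $a$ in order of increasing $|\pi_ax|$. Select each component of $\pi_a$ that is independent of those already selected. This produces a basis, since $\bigcap_a\ker\pi_a=\{0\}$. If $\lambda_j$ comes from the pair $a_j$, choose $\ell_j\le\min(1,|\pi_{a_j}x|)<2\ell_j$. The components of any $\pi_a$ are combinations of forms selected no later than $a$. Hence $\pi_ae_j\ne0$ implies $|\pi_ax|\ge|\pi_{a_j}x|\ge\ell_j$. Obtain $x_B$ by rounding each $\lambda_j(x)$ to the nearest point of $\delta_0\ell_j\mathbb Z$. Then $|\pi_a(x-x_B)|\le C\delta_0|\pi_ax|$ for all $a$. So \eqref{eq:cell} holds, $\ell_j>\dd(x)/2$, and $x$ lies in the core.
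\end{proof}

For a cell $B$ and a small $r_0\le1$, let $\mathcal O$ be the ball of radius $r_0$ about $x_B$. Define
\[
 T_t(x)=x+\sum_jt_jm_j(x)e_j,\qquad m_j(x)=\min\Big(\frac{r_0\ell_j}4,\ \min_{a:\,\pi_ae_j\ne0}|\pi_ax|,\ r_0-|x-x_B|\Big).
\]
For small real $t$ this is a bi-Lipschitz map of $\mathcal O$ onto itself that fixes the boundary. We call a function $g$ \emph{regular with bound $\Lambda$} if $t\mapsto g\circ T_t$ extends holomorphically to $\{t\in\C^d:|t|_\infty<t_0\}$, with values of norm at most $\Lambda$ in $L^2(\mathcal O)$.

\begin{lem}\label{lem:regular}
Fix $E\in\R$. If $r_0$, then $t_0$, and then $\delta_0$ are chosen small enough, the following holds uniformly over all cells. Let $w\in H^1(\mathcal O)$ solve $(H_\beta-E)w=g$, where $g$ is regular with bound $\Lambda$. Then $w$ is regular with bound $\Lambda'=C(\Lambda+\|w\|_{H^1(\mathcal O)})$. Its Taylor polynomial $w_B$ of degree $n$ at $x_B$ satisfies
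\[
 \|w-w_B\|_{W^{1,\infty}(B)}\le C\Lambda'\,2^{-n}\big(\min_j\ell_j\big)^{-1-d/2}.
\]
\end{lem}
\begin{proof}
Put $j_t=\det DT_t$. For real $t$, the function $w_t=w\circ T_t$ lies in $w+H^1_0(\mathcal O)$, and for $\varphi\in H^1_0(\mathcal O)$ it satisfies
\[
 \int_{\mathcal O}j_t\Big((DT_t)^{-1}(DT_t)^{-T}\nabla w_t\cdot\nabla\bar\varphi+(\beta\,V\circ T_t-\beta^2E)\,w_t\bar\varphi\Big)=\beta^2\int_{\mathcal O}j_t\,(g\circ T_t)\,\bar\varphi .
\]
By construction, $DT_t$ differs from the identity by $O(|t|)$, and $|\pi_a(T_tx-x)|\le C|t||\pi_ax|$. All coefficients thus extend holomorphically to small complex $t$, and $|V\circ T_t-V|\le C|t|\sum_a|\pi_ax|^{-1}$. By Hardy's inequality for $\varphi$, the form on $H^1\times H^1_0$ changes by $O(|t|)$. At $t=0$ it is coercive on $H^1_0(\mathcal O)$ for small $r_0$, by the inequalities of Hardy and Poincar\'e. So for $|t|_\infty<t_0$ the problem has a unique solution in $w+H^1_0(\mathcal O)$. This solution is holomorphic in $t$ and bounded by $\Lambda'$.

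Now use the coordinates $\xi_j=\lambda_j(x-x_B)/\ell_j$. By \eqref{eq:cell}, on a cube about $\xi=0$ whose size is independent of the cell and of $\delta_0$, we have $m_j=r_0\ell_j/4$. There $T_t$ is the translation $\xi\mapsto\xi+r_0t/4$. Cauchy's estimates in $t$ and Sobolev embedding give
\[
 |\partial_\xi^\alpha w|\le C^{|\alpha|+1}\alpha!\,\Lambda'\prod_j\ell_j^{-1/2}
\]
on that cube. For small $\delta_0$ the Taylor series therefore converges on $B$ at the stated rate.
\end{proof}

\subsection{The trial space}
Enumerate the cells of Lemma~\ref{lem:cover}. Let $\varphi_B$ be the product of $d$ piecewise linear trapezoids that equals one on the core of $B$ and vanishes outside $B$. Put
\[
 \zeta_B=\varphi_B\prod_{B'<B}(1-\varphi_{B'}),\qquad\Xi=\sum_B\zeta_B=1-\prod_B(1-\varphi_B).
\]
The space $X_r$ is spanned by the products of the $\zeta_B$ with polynomials of degree at most $n=\lceil C_3r\rceil$, for a large constant $C_3$. For BP3 we add the single function $\Xi\inc_\beta$.

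\begin{thm}\label{thm:cost}
Consider \eqref{eq:nbody} with a source of type BP1, BP2 or BP3. Fix $k>0$, $\theta\in(0,\theta_0)$ and a compact set $K\subset\Sp\cap\Omega_0$. Then $\dim X_r=O(r^{2d})$, and the Galerkin solution of \eqref{eq:csg} in $X_r$ satisfies
\[
 \sup_{\omega\in K}|f(\omega)-F_r(u_{X_r})|\le Ce^{-cr}.
\]
Thus $O(\log^{2d}(1/\varepsilon))$ unknowns give accuracy $\varepsilon$. For BP1, each value $f(\omega)$, $\omega\in K$, can be computed to accuracy $\varepsilon$ with $(\log(1/\varepsilon))^{O(1)}$ exact arithmetic operations, comparisons and evaluations of elementary functions.
\end{thm}
\begin{proof}
There are $O(r^d)$ cells, with $O(r^d)$ polynomials on each. For BP1 and BP2 let $w=u_\beta$. For BP3 let $w=u_\beta+\inc_\beta$, so that $P_\beta w=0$. In each case $P_\beta w$ is regular with bound $Ce^{Cr}$ on every cell. For BP1 this holds because the source is entire, and for BP2 it follows from Lemma~\ref{lem:regular} applied to $\psi_\beta$. So Lemma~\ref{lem:regular} applies to $w$ with $\Lambda'\le Ce^{Cr}$.

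Take the approximation $\sum_B\zeta_Bw_B$, and subtract $\Xi\inc_\beta$ in the case of BP3. It differs from $u_\beta$ by
\[
 (1-\Xi)u_\beta+\sum_B\zeta_B(w-w_B).
\]
Since $|\nabla\zeta_B|\le Cr^d/h$, the sum has $H^1$ norm at most $Ce^{Cr}2^{-n}$. This is $O(e^{-2\sigma r})$ if $C_3$ is large. By \eqref{eq:cell} we have $|\nabla\Xi|\le Cr^d/\dd$, and hence
\[
 \|(1-\Xi)u_\beta\|_{H^1}\le Cr^d\,\big\||\nabla u_\beta|+|u_\beta|/\dd\big\|_{L^2(\{|x|>2r\}\cup\{\dd<h\})}.
\]
On $|x|>2r$ the last norm is $O(re^{-2\sigma r})$, by Hardy's inequality and \eqref{eq:decay}. On $\dd<h$ it is at most
\[
 h^{1/4}\big(\|\dd^{-1/4}\nabla u_\beta\|+\|\dd^{-5/4}u_\beta\|\big)\le Ce^{-2\sigma r}\|u_\beta\|_{H^2}.
\]
Here we used Hardy's inequality and the embedding $H^2(\R^3)\subset L^\infty$ in each variable $\pi_ax$, and $u_\beta\in H^2$ by \eqref{eq:csg}. Lemma~\ref{lem:decay}(i) now gives $\|u_\beta-u_{X_r}\|_{H^1}\le Cr^{d+1}e^{-2\sigma r}$, and \eqref{eq:main} gives the error bound.

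It remains to count operations for BP1. The faces of the cells, of their cores and of $Q_r$ lie in $O(r^d)$ hyperplanes. As $d$ is fixed, these cut the cells into $r^{O(1)}$ polytopes, which can be triangulated in $r^{O(1)}$ operations. On each polytope the trial functions are polynomials of degree $O(r^d)$. There we replace $V$ and $\chi_\beta$, and inside $Q_r$ also $\Phi$ and $\partial_s\Phi$, by Taylor polynomials at the center of a cell that contains the polytope. These functions are holomorphic and $O(e^{Cr})$ on a complex box that is larger than the cell by a factor of order $1/\delta_0$. So degree $O(r)$ gives a uniform error $e^{-C'r}$, with $C'$ as large as we wish. The new potential is real, so \eqref{eq:coer} still holds, and the computed amplitude changes by $O(e^{-r})$ if $C'$ is large. The Taylor coefficients, the recursion \eqref{eq:b} and the integrals of polynomials over simplices take $r^{O(1)}$ operations. So does Gaussian elimination, which also removes dependent trial functions. Finally take $r=C\log(1/\varepsilon)$.
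\end{proof}

\section{Conclusions and outlook}
For Coulomb potentials above the threshold for complete break-up, the complex stretched problem that served as a preconditioner in \cite{RVZ10} suffices to compute the break-up amplitude off the collision planes. It is coercive, with a constant that does not depend on the charges or on the number of particles. The flux \eqref{eq:F} of its truncated solution converges exponentially in the size of the domain, for Gaussian sources and, at small angles, for photoionization and impact ionization.

These results are asymptotic, and we report no numerical experiments. The rate $c$ that our proof provides may be small. It deteriorates as $\omega$ approaches a collision plane and as $k$ or $\theta$ tends to zero. The factor $e^{\sigma r}$ in \eqref{eq:main} means that the stretched problem must be solved to a fixed multiple of the number of digits wanted in the amplitude. The exponent of the logarithm in Theorem~\ref{thm:cost} grows with $N$.

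We have not treated final states that contain bound fragments. Nor have we treated potentials that are not homogeneous, such as those of molecules with several clamped nuclei or the Gaussian wells of problem MP2 in \cite{RVZ10}. For these potentials the identity behind Lemma~\ref{lem:decay} fails, and the sharp decay rate would need a different proof.

\end{document}
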